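# SHARP COMPARISON OF ANCHORED GENERAL PICARD–MANN AND HALPERN ITERATIONS WITH HARMONIC ANCHOR WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the Picard steps of the anchored general Picard–Mann method can change its behaviour on a given nonexpansive mapping with a fixed point. The Mann parameter is a constant $\beta\in(0,1)$, and the anchor weights are $c/(n+\nu)$ with $\nu>c\ge1$. For $c>1$, in every real Banach space of dimension at least two, the worst-case distance between the $n$th iterate with $k\ge1$ Picard steps and the $\lfloor(k+\beta)n\rfloor$th Halpern iterate has the order of the largest diameter of a slice of depth $1/n$ of the dual unit ball. It therefore tends to zero exactly when the space is uniformly smooth. In Hilbert spaces its order is $n^{-1/2}$, also for $c=1$. We then classify the convergence exponents, truncated at one, that the different depths can have on a single problem. In a Hilbert space of dimension at least three, they are either all equal and smaller than $1/2$, or they form an arbitrary sequence in $[1/2,1]$. In $L^p[0,1]$, $1<p<\infty$, the threshold is $\min\{1/2,1-1/p\}$. In $\ell_1^3$, the set of depths at which the method converges can be prescribed arbitrarily.

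*2020 Mathematics Subject Classification.* 47H09, 47J25, 46B20.

*Key words and phrases.* nonexpansive mapping; general Picard–Mann iteration; Halpern iteration; lower bound; uniform smoothness.

## 1. Introduction

Let $T$ be a nonexpansive self-mapping of a closed convex set, and suppose that $T$ has a fixed point. Halpern [6] introduced the iteration

$$h_{n+1}=\alpha_nu+(1-\alpha_n)Th_n. \tag{1.1}$$

Its strong convergence for harmonic weights is due to Wittmann [17] in Hilbert spaces. In uniformly smooth spaces it follows from the work of Reich [12] and of Shioji and Takahashi [14]. Sabach and Shtern [13] and Lieder [9] obtained residual bounds of order $1/n$.

Shukla [15] recently studied the anchored general Picard–Mann (GPM) method

$$y_n=\alpha_nu+(1-\alpha_n)x_n,\qquad z_n=(1-\beta_n)y_n+\beta_nTy_n,\qquad x_{n+1}=T^kz_n. \tag{1.2}$$

For vanishing nonsummable weights and Mann parameters bounded away from $0$ and $1$, that paper proves that in a Hilbert space every depth $k$ gives strong convergence to the fixed point nearest to $u$. In one of its examples the error decreases with $k$. In another, (1.2) is better than (1.1) per iteration but worse per evaluation of $T$. No general comparison of rates is given there.

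We give such a comparison and show that it is sharp. We take $\beta_n\equiv\beta\in(0,1)$ and $\alpha_n=c/(n+\nu)$ with $\nu>c\ge1$. These controls include those of all the examples for (1.2) in [15]. There are three results.

First, the depth acts as a change of time by the factor $k+\beta$, up to an error determined by the geometry of the space. For $k\ge1$ and $c>1$, we find the exact worst-case order of this error in each Banach space of dimension at least two. It vanishes asymptotically if and only if the space is uniformly smooth. In Hilbert spaces it has order $n^{-1/2}$ for all $c\ge1$.

Second, we find all sequences of convergence exponents, truncated at one, that the depths $k=0,1,2,\dots$ can have on one problem. We do this in $L^p[0,1]$, $1<p<\infty$, and in Hilbert spaces of dimension at least three. Below an explicit threshold, Picard steps cannot change the exponent. At or above the threshold, there is no relation between the exponents at different depths.

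Third, we construct mappings of a compact convex subset of $\ell_1^3$ for which the method converges precisely at a prescribed set of depths, with a different limit at each of them.

The closest earlier comparisons that we know are the following. Cheval, Kohlenbach and Leuştean [4] reduce the Tikhonov–Mann and modified Halpern iterations to each other; their schemes have no additional Picard steps. Suh, Park and Ryu [16, Theorem 2.1] show that an anchored proximal method in Euclidean space approaches a continuous anchored flow on bounded time intervals as its step size tends to zero; see also Boţ and Nguyen [3]. Our upper bound uses the classical idea of comparing discretizations of an accretive evolution (Kobayashi [7], Álvarez and Peypouquet [1]). Here the steps do not tend to zero, and the two methods apply the anchor at different frequencies. Our lower bound shows that smoothness of the norm is then indispensable. Barros, Guigues, Behling and Santos [2] obtain norm rates for Halpern iteration under Hölder error bounds. We assume no error bound.

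Section 2 collects the geometric tools, and Section 3 gives residual estimates. Sections 4 and 5 prove the matching upper and lower bounds. Section 6 contains the three-dimensional construction and Section 7 the classification. Sections 8 and 9 give examples and concluding remarks.

## 2. Preliminaries

Let $X$ be a real Banach space with $\dim X\ge2$. Let $C\subset X$ be nonempty, closed and convex, and let $T:C\to C$ be nonexpansive with a fixed point $\bar x$. Put $A=I-T$. The controls are always

$$\alpha_n=\frac{c}{n+\nu},\quad \nu>c\ge1,\qquad \beta_n=\beta\in(0,1). \tag{2.1}$$

For $u,x_0\in C$ and $k\in\mathbb N_0$, let $(x_n^{(k)})$ be generated by (1.2), and let $(h_n)$ be generated by (1.1) with $h_0=x_0$. Write

$$m=k+\beta,\qquad R=\max\{\|u-\bar x\|,\|x_0-\bar x\|\}.$$

In Sections 3–5, $K$ denotes positive constants depending only on $k,\beta,c,\nu$. The notation $a_n\asymp b_n$ means that $a_n/b_n$ eventually lies between two positive constants.

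For $s>0$, define

$$\omega(s)=\omega_X(s)=\sup\{\|f-g\|:\ f,g\in B_{X^*},\ e\in X,\ \|e\|=1,\ f(e)\ge1-s,\ g(e)\ge1-s\}.$$

This is the supremum of the diameters of the weak* slices of depth $s$ of the dual unit ball.

### 2.1. Preliminary lemmas

**Lemma 2.1.**

(i) *The function $\omega(s)$ is nondecreasing and $\omega(s)/s$ is nonincreasing. In particular, $\omega$ is continuous.*

(ii) *We have $\omega(s)\ge\sqrt s$ for $0<s\le1$.*

(iii) *The space $X$ is uniformly smooth if and only if $\omega(s)\to0$ as $s\to0$.*

(iv) *In $L^p[0,1]$, $1<p<\infty$, we have $\omega(s)=O(s^{\min\{1/2,1-1/p\}})$. In a Hilbert space, $\omega(s)\le\sqrt{8s}$.*

*Proof.* Monotonicity of $\omega$ is clear. Let $f_0$ be a unit functional with $f_0(e)=1$, and let $0<\lambda\le1$. Replacing $f,g$ by $(1-\lambda)f_0+\lambda f$ and $(1-\lambda)f_0+\lambda g$ gives $\omega(\lambda s)\ge\lambda\omega(s)$. This proves (i).

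Let $\delta$ be the modulus of convexity of $X^*$. Any $f,g$ in the definition of $\omega(s)$ satisfy $\delta(\|f-g\|)\le s$. Conversely, suppose $\delta(\varepsilon)<s/2$. Then there are $f,g\in B_{X^*}$ and a unit vector $e$ with $\|f-g\|\ge\varepsilon$ and $(f+g)(e)>2-s$. Hence $\omega(s)\ge\varepsilon$.

The remaining assertions now follow from standard facts [10, Section 1.e]. For (ii), use Nordlander's inequality $\delta(\varepsilon)\le1-\sqrt{1-\varepsilon^2/4}\le\varepsilon^2/4$ [11]. For (iii), $X$ is uniformly smooth exactly when $X^*$ is uniformly convex. For (iv), the modulus of convexity of $L^{p'}$ is at least a constant times $\varepsilon^{\max\{2,p'\}}$, and that of a Hilbert space is at least $\varepsilon^2/8$. □

**Lemma 2.2.** *Let $\kappa>0$.*

(i) *If $\pi_j>0$ and $\pi_j=1-\kappa/j+O(j^{-2})$, then $\prod_{j=i}^{n-1}\pi_j=(i/n)^\kappa\exp(O(1/i))$ for $1\le i\le n$.*

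(ii) *If $d_{n+1}=(1-\kappa/n)d_n+o(1/n)$, then $d_n\to0$.*

Part (i) follows by taking logarithms. Part (ii) follows from (i) by summation; cf. [18].

## 3. The iterative methods

### 3.1. A common form

For $y\in C$, put

$$w_0(y)=y,\qquad w_{i+1}(y)=w_i(y)-\mu_iAw_i(y)\quad(0\le i\le k), \tag{3.1}$$

where $\mu_0=\beta$ and $\mu_1=\dots=\mu_k=1$. Then $\sum_i\mu_i=m$. The mapping

$$Gy:=w_{k+1}(y)=T^k\big((1-\beta)y+\beta Ty\big)$$

is nonexpansive and fixes $\bar x$. With $v_n=y_n$ and $a_n=\alpha_{n+1}$, the method (1.2) becomes

$$v_{n+1}=a_nu+(1-a_n)Gv_n, \tag{3.2}$$

and $x_{n+1}^{(k)}=Gv_n$.

Halpern iteration also has the form (3.1)–(3.2), with $k=0$, $\mu_0=m=1$, $v_n=h_n$ and $a_n=\alpha_n$. We call this the *Halpern case*, and the next two lemmas include it. In both cases all points generated lie in the ball of radius $R$ about $\bar x$.

### 3.2. Residual estimates

We first bound the residual of $T$ by that of $G$. Estimating distances between iterates by random walks is an idea familiar from the Krasnosel'skiĭ–Mann theory; see [5].

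**Lemma 3.1.** *For $y\in C$ and $0\le i\le k$, we have $\|Aw_i(y)\|\le K\|y-Gy\|$.*

*Proof.* This is immediate for $k=0$. Let $k\ge1$, and write $w_i=w_i(y)$ and $\varepsilon=\|w_0-w_{k+1}\|$. Define a stochastic matrix on $\{1,\dots,k+1\}$ by

$$P_{i,i-1}=1\quad(i\ge2),\qquad P_{1,k}=1-\beta,\qquad P_{1,k+1}=\beta.$$

For $i\ge2$ we have $w_i=\sum_jP_{ij}Tw_j$. For $i=1$ this sum equals $(1-\beta)w_{k+1}+\beta Tw_{k+1}$, which is within $\varepsilon$ of $w_1$. Therefore $d_{ij}=\|w_i-w_j\|$ satisfies

$$d_{ij}\le\varepsilon+\sum_{i',j'}P_{ii'}P_{jj'}d_{i'j'}\quad(i\ne j),\qquad d_{ii}=0. \tag{3.3}$$

The matrix $P$ is irreducible and has cycles of lengths $k$ and $k+1$. Hence some power $P^r$ has only positive entries. Two independent chains, started anywhere, thus meet within $r$ steps with probability at least some $\eta>0$. Both $r$ and $\eta$ depend only on $k$ and $\beta$.

Iterating (3.3) $r$ times, and stopping when the chains meet, gives

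$$\max d_{ij}\le r\varepsilon+(1-\eta)\max d_{ij}.$$

Consequently $\mu_i\|Aw_i\|=\|w_i-w_{i+1}\|\le(1+r/\eta)\varepsilon$ for $0\le i\le k$. □

Set $\ell(t)=1$ if $c>1$ or $X$ is a Hilbert space. Otherwise set $\ell(t)=\log(3+t)$. The next lemma is known in substance, and we include a proof for our parameters.

**Lemma 3.2** (cf. [9, 13])**.** *If $R\le1$, then $\|v_n-Gv_n\|\le K\ell(n)/(n+1)$.*

*Proof.* Put $d_n=\|v_{n+1}-v_n\|$. Subtracting consecutive instances of (3.2) gives

$$d_{n+1}\le(1-a_{n+1})d_n+2|a_{n+1}-a_n|.$$

By Lemma 2.2(i), $d_n\le K(n+1)^{-c}\sum_{j=1}^{n+1}j^{c-2}$. Since $\|v_n-Gv_n\|\le d_n+2a_n$, only the Hilbert case with $c=1$ remains.

In that case put $\rho_n=v_n-Gv_n$ and $N=N_n=1/a_n-1$, so that $N_{n+1}=N+1$. Nonexpansiveness of $G$ gives

$$\|\rho_{n+1}-\rho_n\|^2\le2\langle\rho_{n+1}-\rho_n,v_{n+1}-v_n\rangle.$$

By (3.2),

$$N(v_{n+1}-v_n)=u-v_{n+1}-N\rho_n,\qquad (N+1)(v_{n+1}-v_n)=u-v_n-N\rho_n.$$

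Multiply the inequality by $N(N+1)$. Use the first identity in the inner product with $\rho_{n+1}$ and the second in that with $\rho_n$. The result is $V_{n+1}\le V_n$, where

$$V_n=N_n(N_n-1)\|\rho_n\|^2+2N_n\langle\rho_n,v_n-u\rangle.$$

Hence $N(N-1)\|\rho_n\|^2\le K+4N\|\rho_n\|$. Together with $\|\rho_n\|\le2$, this gives $(n+1)\|\rho_n\|\le K$. □

## 4. Picard depth as a change of time

**Theorem 4.1** (Upper bound)**.** *Assume (2.1). For every $k\in\mathbb N_0$ and $t\ge1$,*

$$\big\|x^{(k)}_{\lfloor t/m\rfloor}-h_{\lfloor t\rfloor}\big\|\le KR\,\ell(t)\left(\omega(1/t)+t^{-c}\int_1^ts^{c-1}\omega(1/s)\,ds\right). \tag{4.1}$$

*Proof.* By scaling we may assume $R=1$.

*Step 1: interpolation.* Divide $[mn,m(n+1))$ into consecutive intervals of lengths $\mu_0,\dots,\mu_k$. On the interval with index $i$, put $\xi(t)=w_i(v_n)$. Define a continuous piecewise affine curve $Y$ in $X$ by $Y(0)=v_0$ and

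$$Y'(t)=-A\xi(t)+\frac{a_n}{m}(u-Gv_n),\qquad n=\lfloor t/m\rfloor.$$

By (3.1) and (3.2), $Y(mn)=v_n$ for all $n$. For $t\ge1$, Lemmas 3.1 and 3.2 and the bound $\|x_n^{(k)}-v_n\|\le2\alpha_n$ give

$$\|A\xi(t)\|+\|\xi(t)-Y(t)\|+\|Gv_n-Y(t)\|+\|x_n^{(k)}-Y(t)\|\le K\ell(t)/t. \tag{4.2}$$

Also $|a_n/m-c/t|\le K/t^2$. Hence, almost everywhere,

$$\Big\|Y'+A\xi-\frac ct(u-Y)\Big\|\le K\ell(t)/t^2.$$

The Halpern case gives curves $\tilde Y,\tilde\xi$ with the same estimates, and $\|h_{\lfloor t\rfloor}-\tilde Y(t)\|\le K\ell(t)/t$. Put

$$D=Y-\tilde Y,\qquad d=\|D\|,\qquad E=D-(\xi-\tilde\xi).$$

Then

$$\Big\|D'+A\xi-A\tilde\xi+\frac ctD\Big\|\le\frac{K\ell(t)}{t^2},\qquad \|E(t)\|\le\frac{K_1\ell(t)}t. \tag{4.3}$$

Set $\Phi(t)=K_1\ell(t)\omega(1/t)$. Since $d(1)\le K$ and $\omega(1)\ge1$, we may enlarge $K_1$ so that $d(1)\le\Phi(1)$.

*Step 2: comparison of norming functionals.* Let $t$ satisfy $d(t)>\Phi(t)$. Choose unit functionals $f,g$ with

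$$f(D(t))=d(t),\qquad g(\xi(t)-\tilde\xi(t))=\|\xi(t)-\tilde\xi(t)\|.$$

We claim that

$$\|f-g\|\le\omega(1/t). \tag{4.4}$$

Since $(f-g)(\xi-\tilde\xi)\le0$, we have $(f-g)(D)\le\|f-g\|\|E\|$. Thus both functionals are at least $1-s$ at the unit vector $D/d$, where $s=\|f-g\|\|E\|/d$. If $s\le1/t$, the claim follows. If $s>1/t$, then $f\ne g$, and Lemma 2.1(i) gives the contradiction

$$\|f-g\|\le\omega(s)\le st\,\omega(1/t)\le\|f-g\|\frac{\Phi(t)}{d(t)}<\|f-g\|.$$

*Step 3: a differential inequality.* The function $d$ is locally Lipschitz. Suppose that $d$ and $D$ are differentiable at the point $t$ of Step 2. The nonnegative function $d-f\circ D$ vanishes at $t$, so $d'(t)=f(D'(t))$.

Nonexpansiveness of $T$ gives $g(A\xi-A\tilde\xi)\ge0$. Using (4.2)–(4.4) and $1/t\le\omega(1/t)$, we obtain

$$d'(t)\le-\frac ctd(t)+K\frac{\ell(t)}t\,\omega(1/t)\qquad\text{a.e. on }\{d>\Phi\}. \tag{4.5}$$

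Fix $t\ge1$, and let $t_0$ be the last point of $[1,t]$ at which $d\le\Phi$. The function $s^c\Phi(s)$ is nondecreasing by Lemma 2.1(i). Integrating (4.5) over $[t_0,t]$ therefore gives

$$t^cd(t)\le t^c\Phi(t)+K\ell(t)\int_1^ts^{c-1}\omega(1/s)\,ds.$$

Together with (4.2) and its Halpern counterpart, this proves (4.1). □

## 5. A matching lower bound in every Banach space

Define

$$\Delta_X(n)=\sup\big\|x_n^{(k)}-h_{\lfloor mn\rfloor}\big\|,$$

where the supremum is over all $C,T,u,x_0$ in $X$ with $R\le1$.

**Theorem 5.1** (Exact order of the distance)**.** *Assume (2.1) and $k\ge1$. There are $K$ and $n_0$, depending only on $k,\beta,c,\nu$, with the following property. For every real Banach space $X$ of dimension at least two and every $n\ge n_0$,*

$$K^{-1}\omega_X(1/n)\le\Delta_X(n)\le K\ell(n)^2\,\omega_X(1/n).$$

*In particular:*

(i) *If $c>1$, then $\Delta_X(n)\asymp\omega_X(1/n)$, and $\Delta_X(n)\to0$ if and only if $X$ is uniformly smooth.*

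(ii) *If $X$ is a Hilbert space, then $\Delta_X(n)\asymp n^{-1/2}$ for every $c\ge1$.*

*Proof.* *Step 1: the upper bound.* Take $t=mn\ge n$ in (4.1). For $s\le t$ we have $s\omega(1/s)\le t\omega(1/t)$. The second term in the parentheses is therefore at most $\omega(1/t)/(c-1)$ if $c>1$, and at most $\omega(1/t)\log t$ if $c=1$. In a Hilbert space it is at most $Kt^{-1/2}\le K\omega(1/t)$, by Lemma 2.1.

*Step 2: mappings with one-dimensional range.* Let $n>64$ and $s=1/n$. Choose a unit vector $e$ and $f_1,f_2\in B_{X^*}$ with $f_i(e)\ge1-s$ and $\|f_1-f_2\|\ge\omega(s)/2$. Multiplying $f_i$ by $(1-s)/f_i(e)$ moves it by at most $s$. Since $2s<\omega(s)/4$ by Lemma 2.1(ii), we may assume

$$f_1(e)=f_2(e)=1-s,\qquad\|f_1-f_2\|>\omega(s)/4.$$

Put $f=(f_1+f_2)/2$ and $g=(f_1-f_2)/2$. Choose a unit vector $w$ with $g(w)\ge\omega(s)/8$, and set

$$u=\frac13\Big(w-\frac{f(w)}{1-s}e\Big),\qquad x_0=0.$$

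Then $\|u\|\le1$, $f(u)=g(e)=0$, and $d:=g(u)\ge\omega(s)/24$.

Let $\chi:\mathbb R\to\mathbb R$ be a $1$-Lipschitz function with compact support in $(0,\infty)$, to be chosen in Step 4. Put $\psi(\zeta)=\chi(n\zeta)/n$, and define $T:X\to X$ by

$$Tx=\big[f(x)+d\,\psi(g(x)/d)\big]e.$$

Then $T0=0$, and

$$\|Tx-Tx'\|\le|f(x-x')|+|g(x-x')|=\max_i|f_i(x-x')|\le\|x-x'\|.$$

On the span of $e$ and $u$ we have $T(\tau e+\zeta u)=[(1-s)\tau+d\psi(\zeta)]e$.

*Step 3: the two trajectories.* Since $k\ge1$, we can write $x_j^{(k)}=d\tau_je$ and $h_j=d\tilde\tau_je+\alpha_{j-1}u$, with $\alpha_{-1}:=0$. Here $\tau_0=\tilde\tau_0=0$ and

$$\begin{aligned}\tau_{j+1}&=(1-s)^k(1-\beta s)(1-\alpha_j)\tau_j+(1-s)^{k-1}\big[(1-s)\beta\psi(\alpha_j)+\psi((1-\beta)\alpha_j)\big],\\ \tilde\tau_{j+1}&=(1-\alpha_j)\big[(1-s)\tilde\tau_j+\psi(\alpha_{j-1})\big].\end{aligned}$$

These scalar recursions do not involve $X$. For large $n$, their forcing terms vanish unless $j/n$ lies in a fixed compact subset of $(0,\infty)$.

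Put $W(t)=t^c\exp(-m(1-t))$ for $0<t<1$, and $W(t)=0$ for $t\ge1$. By Lemma 2.2(i), a forcing term at an index $j<n$ enters $\tau_n$ with weight $W(j/n)+o(1)$. Likewise, a forcing term at $j<\lfloor mn\rfloor$ enters $\tilde\tau_{\lfloor mn\rfloor}$ with weight $W(j/(mn))+o(1)$. Both estimates are uniform over the contributing indices. Convergence of Riemann sums gives, as $n\to\infty$,

$$\tau_n\to\int_0^\infty W(t)\big[\beta\chi(c/t)+\chi((1-\beta)c/t)\big]dt,\qquad \tilde\tau_{\lfloor mn\rfloor}\to\int_0^\infty W(t/m)\chi(c/t)\,dt.$$

After a change of variable, the difference of the two limits is

$$L=\int_0^\infty U(t)\chi(c/t)\,dt,\qquad U(t)=\beta W(t)+(1-\beta)W((1-\beta)t)-W(t/m).$$

*Step 4: choice of $\chi$.* The first term of $U$ has a jump of size $\beta$ at $t=1$. The other two terms are continuous there, because $0<\beta<1$ and $m>1$. Hence $U$ has a constant nonzero sign on some open interval. Choose $\chi\ge0$, not identically zero, so that $t\mapsto\chi(c/t)$ is supported in that interval. Then $L\ne0$, and $L$ depends only on $k,\beta,c$. For large $n$,

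$$\big\|x_n^{(k)}-h_{\lfloor mn\rfloor}\big\|\ge\frac{|L|}{2}d-\frac Kn\ge\Big(\frac{|L|}{48}-\frac K{\sqrt n}\Big)\omega(1/n).$$

This proves the lower bound. Assertions (i) and (ii) now follow from Lemma 2.1. □

## 6. Prescribing the behaviour at every depth

The mapping in Theorem 5.1 depends on $n$ and $k$. We now construct one mapping that controls all depths for all large $n$. Each depth will evaluate the mapping in a direction that the other depths eventually avoid. A perturbation supported near that direction then acts on this depth alone.

From now on, implied constants may depend on the problem. In $\ell_p^3$, write points as $(\tau,\zeta)$ with $\zeta=(\zeta_1,\zeta_2)$, and put $\sigma=\zeta_1+\zeta_2$. Throughout this section,

$$C=\{(\tau,\zeta):0\le\tau\le1,\ \zeta_1,\zeta_2\ge0,\ \sigma\le1\},\qquad u=(0,\tfrac12,\tfrac12),\qquad\theta=1-\frac1p.$$

**Theorem 6.1** (Arbitrary rates)**.** *Assume (2.1) and $1<p\le2$. For each $k\in\mathbb N_0$, let $\varphi_k$ be a positive nondecreasing $C^1$ function on $(0,1]$ such that $\varphi_k(s)/s$ is nonincreasing and $\varphi_k(s)\le s^\theta$. There is a mapping $T:C\to C$, nonexpansive in $\ell_p^3$, with $\mathrm{Fix}(T)=\{0\}$, such that for every $x_0\in C$,*

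$$\|x_n^{(k)}\|\asymp\varphi_k(1/n)\quad(k\in\mathbb N_0),\qquad\|h_n\|\asymp\varphi_0(1/n).$$

*Moreover, $2T-I$ is nonexpansive. In particular, $T$ is firmly nonexpansive when $p=2$.*

**Theorem 6.2** (Arbitrary sets of convergent depths)**.** *Assume (2.1), and let $\Lambda\subset\mathbb N_0$. There is a mapping $T:C\to C$, nonexpansive in $\ell_1^3$, such that for every $x_0\in C$ the sequence $(x_n^{(k)})$ converges if and only if $k\in\Lambda$. The limits for $k\in\Lambda$ are pairwise distinct fixed points. The Halpern sequence converges if and only if $0\in\Lambda$.*

### 6.1. Separation of directions

Put $g_k(\lambda)=\lambda^k(1-\beta+\beta\lambda)$. For $\lambda_1=1/3$ and $\lambda_2\in(1/3,2/3)$, define

$$s_k=\frac{1-g_k(\lambda_1)}{1-g_k(\lambda_2)},\qquad r_j=\frac{g_j(\lambda_2)}{g_j(\lambda_1)}.$$

All these numbers exceed $1$. Moreover $s_k\to1$ and $r_j\to\infty$. Hence

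$$\Sigma=\{r_js_l:j,l\ge0\}\cup\{r_j:j\ge0\}$$

is closed in $\mathbb R$ and does not contain $1$.

**Lemma 6.3.** *One can choose $\lambda_2$ so that the $s_k$ are pairwise distinct and lie outside $\Sigma$.*

*Proof.* The equalities to be avoided are $s_k=s_l$ for $k\ne l$, $s_k=r_js_l$, and $s_k=r_j$. Each has the form $\rho(\lambda_2)=\rho(\lambda_1)$, where $\rho$ is, respectively,

$$\frac{1-g_k}{1-g_l},\qquad g_j\frac{1-g_k}{1-g_l},\qquad g_j(1-g_k).$$

The first function is nonconstant because its numerator and denominator have different degrees. The other two vanish at $1-1/\beta$ but do not vanish identically. Thus each equality excludes finitely many values of $\lambda_2$, and only countably many values are excluded in all. □

Fix such a $\lambda_2$. Choose pairwise disjoint compact intervals $I_k\subset(1,\infty)\setminus\Sigma$, with lengths tending to zero and with $s_k$ in the interior of $I_k$. Then $J=\{1\}\cup\bigcup_kI_k$ is closed and disjoint from $\Sigma$. Let $\chi_k:\mathbb R\to[0,1]$ be smooth, supported in $I_k$, and equal to $1$ near $s_k$.

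### 6.2. The mapping

Let $1\le p\le2$, and suppose that the functions $\varphi_k\in C^1(0,1]$ satisfy

$$0\le\varphi_k(s)\le s^\theta,\qquad|s\varphi_k'(s)|\le s^\theta. \tag{6.1}$$

The functions in Theorem 6.1 satisfy (6.1), since $0\le s\varphi_k'(s)\le\varphi_k(s)$. Define

$$\psi(\zeta)=\sum_{k\ge0}\delta_k\,\sigma\varphi_k(\sigma)\chi_k(\zeta_2/\zeta_1),$$

with $\psi=0$ when $\zeta_1=0$.

For fixed $k$, the gradient of $\chi_k(\zeta_2/\zeta_1)$ is $O(1/\sigma)$ by homogeneity. We may therefore choose $0<\delta_k\le2^{-k-1}$ so small that both partial derivatives of the $k$th term are bounded by $2^{-k-1}\sigma^\theta$. Any smaller positive $\delta_k$ is also admissible. Then $\psi$ is continuous on $C$ and $C^1$ in its interior, and

$$0\le\psi\le\sigma,\qquad|\partial_{\zeta_i}\psi|\le\sigma^\theta.$$

Put

$$B(\tau,\zeta)=\tau(\sigma+\tau^{1/\theta})-\psi(\zeta),\qquad b=\partial_\tau B=\sigma+(1+1/\theta)\tau^{1/\theta}.$$

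When $p=1$, all terms containing $\tau^{1/\theta}$ are omitted, here and below. Fix $0<\varepsilon\le1/48$, depending only on $p$, such that $2\varepsilon b\le1$ on $C$. Define

$$T(\tau,\zeta)=\big(\tau-\varepsilon B(\tau,\zeta),\ \lambda_1\zeta_1,\ \lambda_2\zeta_2\big). \tag{6.2}$$

**Lemma 6.4.** *The mapping $T$ maps $C$ into $C$, and both $2T-I$ and $T$ are nonexpansive in $\ell_p^3$. Its fixed-point set is $\{0\}$ for $p>1$ and $[0,1]\times\{(0,0)\}$ for $p=1$.*

*Proof.* The first coordinate of $T$ is nondecreasing in $\tau$. It is nonnegative at $\tau=0$, and it is at most $1$ at $\tau=1$ because $\psi\le\sigma$. Hence $T(C)\subset C$. The fixed points are read off from (6.2).

In the interior of $C$ we have $b>0$ and $|\partial_{\zeta_i}B|\le\tau+\sigma^\theta\le2b^\theta$. Thus $|\nabla_\zeta B\cdot w|\le4b^\theta\|w\|_p$ for $w\in\mathbb R^2$. The derivative of $2T-I$ in the direction $(a,w)$ has first coordinate

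$$(1-2\varepsilon b)a+2\varepsilon b\,\big(-\nabla_\zeta B\cdot w/b\big).$$

By convexity and the identity $(\theta-1)p=-1$, the $p$th power of its absolute value is at most

$$|a|^p+2\varepsilon b\,\big(4b^{\theta-1}\|w\|_p\big)^p\le|a|^p+32\varepsilon\|w\|_p^p.$$

The other two coordinates contribute at most $\|w\|_p^p/3$, since $|2\lambda_i-1|\le1/3$. As $32\varepsilon\le2/3$, the derivative has norm at most one. Convexity of $C$ and continuity show that $2T-I$ is nonexpansive. Hence so is $T$. □

### 6.3. The trajectories

Fix $k$ and write $v_n=(\tau_n,\zeta_{n,1},\zeta_{n,2})$ in (3.2). The last two coordinates satisfy

$$\zeta_{n+1,j}=a_n/2+(1-a_n)g_k(\lambda_j)\zeta_{n,j}.$$

Since $0<g_k(\lambda_j)<1$ and $na_n\to c$, it follows that

$$n\zeta_{n,j}\longrightarrow\frac{c}{2(1-g_k(\lambda_j))}\qquad(j=1,2). \tag{6.3}$$

Let $\tau_{n,i}$ and $\sigma_{n,i}$ be the values of $\tau$ and $\sigma$ at $w_i(v_n)$. For $1\le i\le k$, the last two coordinates of $w_i(v_n)$ are $g_{i-1}(\lambda_j)\zeta_{n,j}$. Hence $n\sigma_{n,i}$ has a limit $\kappa_i>0$ for $0\le i\le k$. These limits do not depend on $\psi$ or $x_0$.

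The slope $\zeta_2/\zeta_1$ at $w_0(v_n)$ tends to $s_k$. For $1\le i\le k$, the slope at $w_i(v_n)$ tends to $r_{i-1}s_k$, which lies outside the closed set $J$. Therefore, for all large $n$,

$$\psi=\delta_k\sigma_{n,0}\varphi_k(\sigma_{n,0})\ \text{ at }w_0(v_n),\qquad\psi=0\ \text{ at }w_1(v_n),\dots,w_k(v_n).$$

Put $\eta_{n,i}=\mu_i\varepsilon(\sigma_{n,i}+\tau_{n,i}^{1/\theta})\in[0,1/2]$. For large $n$ we obtain

$$\tau_{n+1}=\pi_n\tau_n+F_n, \tag{6.4}$$

where

$$\pi_n=(1-a_n)\prod_{i=0}^k(1-\eta_{n,i}),\qquad F_n=\mu_0\varepsilon\delta_k\,\sigma_{n,0}\varphi_k(\sigma_{n,0})\,(1-a_n)\prod_{i=1}^k(1-\eta_{n,i}).$$

In the Halpern case, $g_k(\lambda)$ is replaced by $\lambda$ in (6.3). The limiting slope is then $(1-\lambda_1)/(1-\lambda_2)=s_0$. So (6.4) holds with $k=0$ and $\mu_0=1$, and the following proofs cover that case too.

*Proof of Theorem 6.1.* The monotonicity assumptions give $\varphi_k(\sigma_{n,0})\asymp\varphi_k(1/n)$. Hence $F_n\asymp\varphi_k(1/n)/n$.

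Since $\eta_{n,0}\ge\mu_0\varepsilon\sigma_{n,0}$, there is $c'>c\ge1$ with $\pi_n\le1-c'/n$ for large $n$. Also, $j\varphi_k(1/j)$ is positive and nondecreasing in $j$. Lemma 2.2(i) yields

$$\tau_n=O\Big(n^{-c'}\sum_{j=1}^nj^{c'-2}\,j\varphi_k(1/j)\Big)=O(\varphi_k(1/n)).$$

It follows that $\tau_{n,i}\le\tau_n+O(1/n)=O(n^{-\theta})$. Thus $\eta_{n,i}=O(1/n)$ and $\pi_n=1-O(1/n)$. Products of the $\pi_j$ over subintervals of $[n/2,n]$ are therefore bounded below by a positive constant. Keeping only the terms $F_j$ with $n/2\le j<n$ in the solution of (6.4) gives the matching lower bound. Hence $\tau_n\asymp\varphi_k(1/n)$.

The first coordinate of $x_{n+1}^{(k)}=Gv_n$ is $\tau_{n+1}/(1-a_n)$. The other coordinates of $v_n$ and $Gv_n$ are $O(1/n)=O(\varphi_k(1/n))$. This proves the stated rates, and Lemma 6.4 gives the remaining assertions. □

*Proof of Theorem 6.2.* Here $p=1$ and $\theta=0$. Take

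$$\varphi_k(s)=1\quad(k\in\Lambda),\qquad\varphi_k(s)=\sin^2\big(\log(1-\log s)\big)\quad(k\notin\Lambda).$$

Then (6.1) holds, and $s\varphi_k'(s)\to0$ as $s\to0$. With $f_n=\varphi_k(1/n)$, this gives $\varphi_k(\sigma_{n,0})-f_n\to0$ and $f_{n+1}-f_n=o(1/n)$. Since $0\le\tau_n\le1$, equation (6.4) becomes

$$\tau_{n+1}=\Big(1-\frac\kappa n\Big)\tau_n+\frac\kappa nL_kf_n+o(1/n),$$

where

$$\kappa=c+\varepsilon\sum_{i=0}^k\mu_i\kappa_i,\qquad L_k=\frac{\mu_0\varepsilon\kappa_0}{\kappa}\,\delta_k>0.$$

Lemma 2.2(ii) gives $\tau_n-L_kf_n\to0$. By (6.3) and $x_n^{(k)}-v_n\to0$, we conclude that $x_n^{(k)}-(L_kf_n,0,0)\to0$.

If $k\notin\Lambda$, both $0$ and $1$ are cluster points of $(f_n)$, so the iterates diverge. If $k\in\Lambda$, they converge to the fixed point $(L_k,0,0)$. The ratio $L_k/\delta_k$ does not depend on the sequence $(\delta_l)$. Decreasing the $\delta_k$ one after another therefore makes the $L_k$ pairwise distinct. □

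## 7. Classification of convergence exponents

In this section $X$ is either $L^p[0,1]$ with $1<p<\infty$, or a Hilbert space of dimension at least three. Put $\theta_X=\min\{1/2,1-1/p\}$ in the first case and $\theta_X=1/2$ in the second.

In a uniformly smooth space, Halpern iteration for a nonexpansive mapping with a fixed point converges strongly to a fixed point whenever $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$ [12, 14]. Let $q=\lim h_n$, and define

$$\gamma_k=\sup\big\{\gamma\in[0,1]:\|x_n^{(k)}-q\|=O(n^{-\gamma})\big\}.$$

Define $\gamma_{\mathrm H}$ in the same way from $(h_n)$. We truncate at one because $\|y_n-x_n\|=\alpha_n\|u-x_n\|$. Unless $u=q$, the sequences $(x_n)$ and $(y_n)$ cannot both have error $o(1/n)$.

**Theorem 7.1** (Classification)**.** *Assume (2.1), and let $X$ be as above. For every $C,T,u,x_0$ as in Section 2 and every $k\in\mathbb N_0$, we have $x_n^{(k)}\to q$ and*

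$$\min\{\gamma_k,\theta_X\}=\min\{\gamma_{\mathrm H},\theta_X\}. \tag{7.1}$$

*A sequence $(\gamma_k)_{k\ge0}$ arises from some $C,T,u,x_0$ in $X$ if and only if one of the following holds:*

(a) *the sequence is constant, with value in $[0,\theta_X)$;*

(b) *all its terms lie in $[\theta_X,1]$.*

*Every such sequence can be realized with $C$ compact, with a unique fixed point, and with $\gamma_{\mathrm H}=\gamma_0$.*

*Proof.* *Step 1: necessity.* Theorem 4.1 and Lemma 2.1(iv) give

$$\big\|x^{(k)}_{\lfloor t/m\rfloor}-h_{\lfloor t\rfloor}\big\|=O(t^{-\theta_X}\log t). \tag{7.2}$$

Thus $x_n^{(k)}\to q$. For $\gamma<\theta_X$, one of the two errors is $O(n^{-\gamma})$ exactly when the other is. This proves (7.1), and (7.1) implies (a) or (b).

*Step 2: realization of (a).* Let $\gamma\in[0,\theta_X)$. Identify a unit segment in $X$ with $C=[0,1]$, and take $u=1$. Put $Ax=\gamma x^{1/\gamma}$ if $\gamma>0$. If $\gamma=0$, put $Ax=\exp(-1/x)$ and $A0=0$. In both cases $0\le A'\le1$, so $T=I-A$ is a nonexpansive self-mapping of $C$. Its only fixed point is $0$.

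Lemma 3.2 gives $Ah_n=O(n^{-1}\log n)$, whence $\gamma_{\mathrm H}\ge\gamma$. Suppose that $h_n=O(n^{-\gamma'})$ for some $\gamma'>\gamma$. Then $\sum Ah_n<\infty$. Summing

$$h_{n+1}-h_n\ge\alpha_n(1-h_n)-Ah_n$$

contradicts $\sum\alpha_n=\infty$. Hence $\gamma_{\mathrm H}=\gamma$, and (7.1) gives $\gamma_k=\gamma$ for all $k$.

*Step 3: realization of (b).* Apply Theorem 6.1 with $\varphi_k(s)=s^{\gamma_k}$ in a three-dimensional subspace of $X$. In $L^p[0,1]$ with $p\le2$, use the isometric copy of $\ell_p^3$ spanned by three disjointly supported functions. For $p>2$, use the isometric copy of $\ell_2^3$ spanned by three independent standard Gaussian variables. In a Hilbert space, any three-dimensional subspace will do. □

**Corollary 7.2** (Equal numbers of evaluations)**.** *In the setting of Theorem 7.1, suppose that $n^\gamma\|h_n-q\|$ has a finite positive limit for some $0<\gamma<\theta_X$. Then*

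$$\frac{\|x_n^{(k)}-q\|}{\|h_n-q\|}\to(k+\beta)^{-\gamma},\qquad\frac{\|x_n^{(k)}-q\|}{\|h_{(k+1)n}-q\|}\to\Big(\frac{k+1}{k+\beta}\Big)^{\gamma}>1.$$

*Proof.* By (7.2), $\|x_n^{(k)}-q\|=\|h_{\lfloor mn\rfloor}-q\|+o(n^{-\gamma})$. □

One step of (1.2) uses $k+1$ evaluations of $T$. Under the hypothesis of the corollary, every depth $k\ge1$ is therefore asymptotically better than Halpern iteration per step and worse per evaluation.

## 8. Illustrative examples

The first two examples apply Theorem 6.1 in Euclidean $\mathbb R^3$, with the controls $\alpha_n=1/(n+2)$ and $\beta=1/2$ used in [15]. In both, $T$ is firmly nonexpansive and has a unique fixed point.

**Example 8.1** (Every additional Picard step is harmful)**.** Take $\varphi_k(s)=s^{1/2+1/(2k+2)}$. The Halpern error has order $n^{-1}$. The errors at depths $1,2,3,\dots$ have orders $n^{-3/4},n^{-2/3},n^{-5/8},\dots$. Thus the improvement with depth seen in [15, Example 9.2] can be reversed at every depth, even when the extra evaluations are not counted.

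**Example 8.2** (One useful depth)**.** Fix $k_0\ge1$. Take $\varphi_{k_0}(s)=s$, and take $\varphi_k(s)=\sqrt s$ for $k\ne k_0$. Depth $k_0$ has error of order $n^{-1}$. Halpern iteration and all other depths have error of order $n^{-1/2}$. In particular, Corollary 7.2 fails at $\gamma=1/2$ in Hilbert space.

**Example 8.3** (The Mann step is needed)**.** Consider $T=-I$, $k=2$ and $u\ne0$, as in [15, Example 9.3]. With $\beta=0$, the iterates of (1.2) converge to $u$, whereas $h_n\to0$. Hence Theorem 4.1 does not extend to $\beta=0$, even in a Hilbert space. The chain in Lemma 3.1 is periodic in this case.

## 9. Comparison and concluding remarks

### 9.1. Comparison of the methods

For the controls (2.1), Theorem 7.1 gives the full extent to which the convergence theorem of [15] can be supplemented by relations between the truncated exponents at different depths. In Hilbert space, no fixed number of Picard steps improves an exponent below $1/2$. If the exponent is at least $1/2$, a change of depth can move it to any value in $[1/2,1]$, already in dimension three.

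The Banach-space results show the role of smoothness. Failure of convergence of anchored approximations in nonsmooth spaces is not new in itself; cf. Kopecká and Reich [8] for the implicit approximating curve. Theorem 6.2 shows that convergence and the selected limit can depend on the depth alone, with the mapping, the anchor and the controls held fixed. In particular, convergence of Halpern iteration need not pass to any positive depth.

### 9.2. Scope of the results

We have treated constant Mann parameters and harmonic anchor weights, and our constants are not uniform in $k$. For $c=1$ outside Hilbert spaces, the bounds in Theorem 5.1 differ by a factor of order $\log^2n$; this does not affect Theorem 7.1. Our constructions do not separate Halpern iteration from depth zero, and we have not classified rates faster than $1/n$.
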